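# Universal Lower Bounds and Extremal Examples for the Variational Approximation Error in Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix factorization (NMF) with Poisson observations and gamma priors is often fitted by variational Bayes (VBNMF). Previous lower bounds for its approximation error assume strictly positive true factors. For non-negative rank at least two, this excludes every matrix with a unique factorization.

We prove a lower bound for every positive $M\times N$ true matrix of non-negative rank $H_0$, when the model has inner dimension $H$ with $2\le H_0\le H<\min\{M,N\}$. For sample size $n$ and a common prior shape $\phi$, its coefficient of $\log n$ is
$$\tfrac12\Big[H_0+\min\{\phi,\tfrac12\}\big(H_0^2-H_0+1+(H-H_0)\min\{M,N\}\big)\Big].$$
For $H_0\ge3$ and $\min\{M,N\}\ge2H^4$, we construct uniquely factorizable matrices that attain this coefficient whenever $H=H_0$ or $\phi\le1/2$. In the same cases, the optimal coefficient is $H_0/2$ if the approximation separates only the parameters and uses no latent counts.

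## 1. Introduction

### 1.1 Bayesian and Variational Algorithms for NMF

NMF [1, 2] represents data by a product $UV$ of non-negative matrices, whose components are read as the parts of the data. Cemgil [3] gave a Gibbs sampler and a variational algorithm, VBNMF, for the Poisson model with gamma priors. Both split each observed count into latent counts, one for each component. VBNMF treats these counts, $U$ and $V$ as independent.

The variational free energy exceeds the Bayesian free energy by the Kullback–Leibler (KL) divergence between the variational and true posteriors. This difference is the *variational approximation error*.

### 1.2 Learning Theory of the Approximation Error

In a singular model, the coefficient of $\log n$ in the free energy is the real log canonical threshold (RLCT) [4]. It was determined for unconstrained matrix factorization in [5] and bounded for NMF in [6]. Variational free energies have been studied for normal mixtures [7], latent Dirichlet allocation [8] and NMF [9].

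Hayashi [10] bounded the RLCT of NMF under gamma priors and subtracted the result from a variational coefficient quoted from [9]. This gave a lower bound for the error in terms of the dimensions, the hyperparameters and the true non-negative rank $H_0$. Its coefficient is $H_0/2$ when $H=H_0$. Hayashi, Maeda and Esaki [11] recently sharpened the RLCT bound, so that the same subtraction gives $H_0^2/2$.

These arguments have two limitations. First, both RLCT bounds require strictly positive true factors. For $H_0\ge2$ such a factorization is never unique, so the matrices whose parts can be identified [12] are left out. Second, the quoted variational coefficient is too large for small shapes, as we show in Section 4.1.

### 1.3 Outline of the Paper

We seek the best bound of the kind given in [10] that holds for *every* positive true matrix. We compare the two free energies directly, without evaluating either, and then construct matrices that attain the resulting bound in the ranges stated in the abstract.

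Section 2 defines the free energies. Section 3 states the results and sketches their proofs. Section 4 discusses consequences and open cases, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Inference Frameworks

### 2.1 Bayesian NMF

Let $A$ be an $M\times N$ matrix with strictly positive entries. Its non-negative rank $H_0$ is the least inner dimension of a factorization into non-negative matrices [13]. The data $X_1,\dots,X_n$ are independent matrices with independent Poisson entries and mean $A$.

The parameter is $w=(U,V)$, where $U$ is $M\times H$ and $V$ is $H\times N$. Throughout the paper,
$$2\le H_0\le H<\min\{M,N\}.$$
Under the prior $\varphi$, all entries are independent gamma variables on $(0,\infty)$. Their shapes and rates are $(\phi_U,\theta_U)$ in $U$ and $(\phi_V,\theta_V)$ in $V$. We index the $D=H(M+N)$ entries by $e$ and write $w_e,\phi_e,\theta_e$ for an entry and its hyperparameters.

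Put $\hat A=n^{-1}\sum_l X_l$. The likelihood of a mean matrix $B$ is
$$L(B)=L(\hat A)e^{-nK(B)},\qquad K(B)=\sum_{i,j}\Big(\hat A_{ij}\log\frac{\hat A_{ij}}{B_{ij}}-\hat A_{ij}+B_{ij}\Big).$$
The evidence is $Z_n=\int L(UV)\varphi(dw)$, the free energy is $F_n=-\log Z_n$, and the posterior is denoted by $\psi$. The empirical entropy is $S_n=-n^{-1}\log L(A)$.

### 2.2 Two Variational Approximations

Let $\nu=\nu_U\nu_V$ be a distribution under which $U$ and $V$ are independent. Put $\bar w_e=\mathbb E_\nu w_e$ and $\tilde w_e=\exp\mathbb E_\nu\log w_e$.

In VBNMF, the optimal law of the latent counts is multinomial, with probabilities proportional to $\tilde u_{ik}\tilde v_{kj}$ [3]. Substituting it gives the variational free energy
$$\overline F_n=\inf_\nu\Big\{\mathrm{KL}(\nu\|\varphi)-\log L(\bar U\bar V)+n\sum_{i,j}\hat A_{ij}\log\frac{(\bar U\bar V)_{ij}}{(\tilde U\tilde V)_{ij}}\Big\}.\tag{1}$$
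The last term is non-negative.

The general definition in [10, Section 2.2] factorizes only the parameters. We therefore also treat
$$F_n^\circ=\inf_\nu\{\mathrm{KL}(\nu\|\varphi)-\mathbb E_\nu\log L(UV)\}=F_n+\inf_\nu\mathrm{KL}(\nu\|\psi).$$
We have $F_n\le F_n^\circ\le\overline F_n$.

## 3. Main Theorems and Proof

### 3.1 Main Theorems

Write $\hat\phi_U=\min\{\phi_U,1/2\}$, and define $\hat\phi_V$ and $\hat\phi_e$ in the same way. Put
$$\hat\phi=\min\{\hat\phi_U,\hat\phi_V\},\qquad \kappa=\max\{\phi_U,\phi_V\},$$
$$\gamma=\min\{M\phi_U,N\phi_V\},\qquad\hat\gamma=\min\{M\hat\phi_U,N\hat\phi_V\}.$$

**Theorem 3.1 (every true matrix).** *Let*
$$\lambda_*=\tfrac12\big[H_0+(H_0^2-H_0+1)\hat\phi+(H-H_0)\hat\gamma\big].$$
*For all hyperparameters and every positive $A$ of non-negative rank $H_0$, almost surely*
$$\overline F_n-F_n\ge\lambda_*\log n-O(\log\log n),\qquad F_n^\circ-F_n\ge\frac{H_0}2\log n-O(\log\log n).$$

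The ordinary rank of $A$ may be smaller than $H_0$, and its factors may have zeros.

**Theorem 3.2 (extremal matrices).** *Let $H_0\ge3$, and assume one of the following:*

* *(i) $H=H_0$ and $\min\{M,N\}\ge H_0^2$;*
* *(ii) $\kappa<1$ and $\min\{M,N\}\ge H^4/(1-\kappa)$.*

*There is a positive $A$ of rank and non-negative rank $H_0$ with the following properties. Its non-negative factorization of inner dimension $H_0$ is unique up to permutation and scaling. Almost surely,*
$$\overline F_n-F_n\le\Big(\lambda_*+\frac{H_0}{2}|\hat\phi_U-\hat\phi_V|+\frac{H-H_0}{2}(\gamma-\hat\gamma)\Big)\log n+O(\log\log n),$$
$$F_n^\circ-F_n=\frac{H_0}2\log n+O(\log\log n).$$

**Definition 3.1.** Fix $M,N,H,H_0$ and the hyperparameters. The *optimal coefficient* $\lambda_{\rm opt}$ is the largest $\lambda$ such that, for every positive $A$ of non-negative rank $H_0$,
$$\liminf_{n\to\infty}(\overline F_n-F_n)/\log n\ge\lambda\quad\text{almost surely}.$$
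Define $\lambda^\circ_{\rm opt}$ in the same way from $F_n^\circ$.

**Theorem 3.3 (optimal coefficients).** *Under the assumptions of Theorem 3.2, $\lambda_{\rm opt}^\circ=H_0/2$. If in addition $H=H_0$ or $\kappa\le1/2$, then*
$$\lambda_*\le\lambda_{\rm opt}\le\lambda_*+\frac{H_0}2|\hat\phi_U-\hat\phi_V|.$$
*In these cases $\lambda_{\rm opt}=\lambda_*$ whenever $\hat\phi_U=\hat\phi_V$.*

### 3.2 Lemmas and Sketches of the Proofs

In the lemmas and proofs we write $r=H_0$, $d=r^2-r$, $a=\phi_U$ and $b=\phi_V$. Norms are Frobenius norms. The letters $c,C$ denote positive constants that may change from line to line and depend only on the model and the true matrix.

Component $k$ consists of column $u_k$ of $U$ and row $v_k$ of $V$. *Rescaling* replaces it by $(su_k,v_k/s)$ with $s>0$. Put
$$p_k=\sum_iu_{ik},\quad q_k=\sum_jv_{kj},\quad m_k=p_kq_k,\quad x_e=\begin{cases}u_{ik}q_k&\text{for the entry }u_{ik},\\ p_kv_{kj}&\text{for the entry }v_{kj}.\end{cases}$$
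Both $m_k$ and $x_e$ are invariant under rescaling, and $x_e\le m_k$. A pair is *balanced* if $p_k=q_k$ for all $k$.

For a set $\mathcal Z$ of positions in a pair of inner dimension $r$, put
$$\Lambda=r(M+N)+\sum_{e\in\mathcal Z}(\phi_e-1)+(H-r)\gamma .$$

**Lemma 3.1.** *Suppose $A$ has a non-negative factorization of inner dimension $r$ with zero set $\mathcal Z$. Then almost surely*
$$F_n^\circ\le nS_n+\tfrac12\Lambda\log n+O(\log\log n),$$
$$\overline F_n\le nS_n+\tfrac12\Big[\Lambda+\sum_{e\in\mathcal Z}\hat\phi_e+(H-r)\gamma\Big]\log n+O(\log\log n).$$

**Lemma 3.2.** *Let $\mu(dw)=\prod_ew_e^{\phi_e-1}dw$. For each $R$ there is $C$ with the following property. Suppose $t\ge1$, $0<t\varepsilon\le1/C$, and $w\in(0,R]^D$ satisfies $\|UV-A\|\le t\varepsilon$ and $x_e\ge\varepsilon^2$ for all $e$. Put $\omega_e=\varepsilon w_e^{\phi_e}x_e^{-1/2}$. Then*
$$\mu\{w'\in(0,C]^D:\|U'V'-UV\|\le C\varepsilon\}\ge C^{-1}t^{-C}\varepsilon^{-2\lambda_*}\prod_e\omega_e.$$

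**Lemma 3.3.** *Let $r\ge3$ and $\min\{M,N\}\ge r^2$. There is a set $\mathcal Z$ of $(r-1)^2$ positions in distinct rows of $U$ and $r$ positions in distinct columns of $V$, and a closed ball $\mathcal N$ in the space of pairs of inner dimension $r$ that vanish on $\mathcal Z$, such that the following hold uniformly for $w^0=(U_0,V_0)\in\mathcal N$.*

* *(a) The entries outside $\mathcal Z$ are positive. The matrix $U_0V_0$ is positive, and all its $r\times r$ minors are non-zero.*
* *(b) Let $0\le\delta\le c$. Every non-negative pair of inner dimension $r$ with $\|UV-U_0V_0\|\le\delta$ is within $C\delta$ of $w^0$ after its components are permuted and rescaled.*

**Lemma 3.4.** *Under the assumptions of Theorem 3.2, for almost every $w^0\in\mathcal N$ and all sufficiently small $\varepsilon$,*
$$\varphi\{\|UV-U_0V_0\|\le\varepsilon\}\le\varepsilon^{\Lambda-r}\log^C(1/\varepsilon).$$

Lemma 3.3 builds on Krone and Kubjas [12]. They showed that an infinitesimally rigid factorization has at least $r^2-r+1$ zeros, and that a locally unique factorization becomes unique after positive rows and columns are appended. We give a pattern with that many zeros for each $r\ge3$ and use their padding idea quantitatively. For $r=3$ the pattern is the known one [12, Example 3.2].

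*Sketch of proof of Theorem 3.1.* As in [7–9], Stirling's formula evaluates the KL term of (1). It shows that VBNMF captures prior mass at most about $\prod_e\omega_e$, with $\varepsilon\approx n^{-1/2}$. Lemma 3.2 finds more mass at the same likelihood:

* each of the $r$ scalings gives a factor $\varepsilon^{-1}$;
* each of the $d$ other changes of basis gives at least $\varepsilon^{-\hat\phi}$, even if non-negativity obstructs it;
* each redundant component gives at least $\varepsilon^{-\hat\gamma}$.

An extremal argument supplies one more factor $\varepsilon^{-\hat\phi}$. It reflects the fact that $d+1$ half-spaces are needed to bound a region of $\mathbb R^d$. For $F_n^\circ$, only the scalings are used.

*Sketch of proof of Theorem 3.2.* Lemma 3.4 bounds $F_n$ from below, and Lemma 3.1 bounds both variational free energies from above. The main work is to show that the posterior gains nothing, to leading order, by using redundant components to escape the rigidity.

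## 4. Discussion

### 4.1 Comparison with Previous Bounds

The table compares coefficients of $\log n$ for $H_0\ge3$, $M=N\ge2H^4$ and $\phi_U=\phi_V=\phi$.

| Setting | Coefficient in [10, Theorem 3.3] | $\lambda_{\rm opt}$ | $\lambda^\circ_{\rm opt}$ |
|---|---|---|---|
| $H=H_0$, $\phi\ge\frac12$ | $H_0/2$ | $(H_0^2+H_0+1)/4$ | $H_0/2$ |
| $H\ge H_0$, $\phi<\frac12$ | $\frac12[H_0+3(H-H_0)M\phi]$ | $\frac12[H_0+(H_0^2-H_0+1)\phi+(H-H_0)M\phi]$ | $H_0/2$ |

For VBNMF, the term linear in $H_0$ can thus be raised to a quadratic one. Over all positive matrices, it cannot be raised to the value $H_0^2/2$ obtained from [11]. In the second row, the term for redundant components must be divided by three.

Our examples have zeros in their factors, so they do not contradict the RLCT bounds of [10, 11]. However, the variational coefficient quoted in [10, Theorem 2.1] fails even for positive factors. For $M\phi_U+N\phi_V<(M+N)/2$ it reads
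$$\tfrac12H_0(M+N)+(H-H_0)(M\phi_U+N\phi_V).$$
Lemma 3.1 with $\mathcal Z=\emptyset$ shows that a redundant component costs at most $\min\{M\phi_U,N\phi_V\}$. If $\phi_U<1/2$, each zero in $U_0$ lowers the bound further. One can always create such a zero by subtracting a multiple of $u_2$ from $u_1$ and adding the same multiple of $v_1$ to $v_2$. Our proofs do not use the quoted formula.

### 4.2 Application to Model Selection

In [10] it was proposed to estimate $F_n$ by subtracting a lower bound for the error from $\overline F_n$. By Theorem 3.1, $\overline F_n-\lambda_*\log n$ remains an upper bound for $F_n$, up to $O(\log\log n)$. In the equality cases of Theorem 3.3, no larger coefficient has this property for all positive matrices of non-negative rank $H_0$. A further correction needs more information about the true matrix.

### 4.3 Remaining Cases

We have not determined $\lambda_{\rm opt}$ exactly when $\hat\phi_U\ne\hat\phi_V$, although in the ranges of Theorem 3.3 the two bounds differ by less than $H_0/4$. We also make no claim of optimality for $H_0=2$, for small $M$ or $N$, or for VBNMF when $H>H_0$ and $\kappa>1/2$. Theorem 3.1 remains valid in these cases.

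## 5. Conclusion

For $2\le H_0\le H<\min\{M,N\}$, we bounded the variational approximation error of NMF from below for every positive true matrix. For large matrices, $H_0\ge3$ and a common shape $\phi$, the bounds are optimal when $H=H_0$ or $\phi\le1/2$. They are attained by matrices with a unique factorization.

## Appendix A. Proofs of the Lemmas

Statements about the data hold almost surely for all large $n$. We use three facts.

**Likelihood.** The law of the iterated logarithm gives $n\|\hat A-A\|^2=O(\log\log n)$. Since $A$ is positive and $K$ is convex,
$$K(B)\ge c\min\{\|B-\hat A\|^2,1\}.\tag{2}$$
For $B$ near $A$, we also have $\|\nabla K(B)\|\le C\|B-\hat A\|$ and $K(B)\le C\|B-\hat A\|^2$. In particular, $nS_n=-\log L(\hat A)+O(\log\log n)$.

**Gamma laws.** Let $\nu_e$ be a gamma law with mean $\bar w_e$ and shape $s_e\ge c$. By Stirling's formula its entropy is $\log\bar w_e-\frac12\log s_e+O(1)$. The standard digamma bounds give $e^{-1/s_e}\le\tilde w_e/\bar w_e\le1$. Hence
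$$\mathrm{KL}(\nu_e\|\varphi_e)=\tfrac12\log s_e-\phi_e\log\bar w_e+\theta_e\bar w_e+O(1).\tag{3}$$

**Non-negative rank.** The *Gram volume* of a family of vectors or matrices is the square root of its Gram determinant.

> (R) If at most $H$ non-negative matrices of rank at most one have a sum within $c$ of $A$, then some $r$ of them have Gram volume at least $c$.

Indeed, the summands are bounded. If (R) failed, a limit would express $A$ as a sum of such matrices spanning a space of dimension less than $r$. Carathéodory's theorem for cones would then make the non-negative rank of $A$ less than $r$.

### A.1 Proof of Lemma 3.1

Let $w^0$ be the given factorization. By symmetry, assume $\gamma=Ma$.

For $F_n^\circ$, let $\nu$ be the prior conditioned on the following box. In the first $r$ components, $|w_e-w_e^0|\le n^{-1/2}$. In the others, $u_{ik}\le n^{-1/2}$ and $v_{kj}\le1$. The box has prior mass at least $cn^{-\Lambda/2}$, and $nK(UV)=O(\log\log n)$ on it. This proves the first bound.

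For $\overline F_n$, take independent gamma laws as follows. The last column comes from (3).

| Entry | Mean | Shape | Coefficient of $\log n$ in KL |
|---|---|---|---|
| $k\le r$, $e\notin\mathcal Z$ | $w_e^0$ | $n$ | $1/2$ |
| $e\in\mathcal Z$, $\phi_e\le1/2$ | $1/n$ | $1$ | $(\phi_e+\hat\phi_e)/2$ |
| $e\in\mathcal Z$, $\phi_e>1/2$ | $n^{-1/2}$ | $n^{1/2}$ | $(\phi_e+\hat\phi_e)/2$ |
| $u_{ik}$, $k>r$ | $1/n$ | $1$ | $a$ |
| $v_{kj}$, $k>r$ | $1$ | $1$ | $0$ |

In the first $r$ components, $\bar w_e-\tilde w_e\le\bar w_e/s_e\le C/n$. The other components contribute $O(1/n)$ to $\bar U\bar V$. So the last term of (1) is $O(1)$. Also $\|\bar U\bar V-A\|\le Cn^{-1/2}$, so $-\log L(\bar U\bar V)=nS_n+O(\log\log n)$. Summing over the entries proves the second bound. ∎

### A.2 Proof of Lemma 3.2

We bound the *gain*, meaning the ratio of the measure to $\prod_e\omega_e$. For $\varepsilon^2\le x\le X$,
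$$\varepsilon x^{\phi_e-1/2}\le x^{\phi_e}(\varepsilon^2/x)^{\hat\phi_e}\le X^{\phi_e}(\varepsilon^2/X)^{\hat\phi_e}.\tag{4}$$

**Step 1: small components.** Suppose $m_k\le\varepsilon$. By (4) with $X=m_k$, the product of the $\omega_e$ in this component is at most
$$p_k^{Ma}q_k^{Nb}(\varepsilon^2/m_k)^{\hat\gamma}\le Cm_k^{\gamma-\hat\gamma}\varepsilon^{2\hat\gamma}\le C\varepsilon^{\gamma+\hat\gamma}.$$
One of the boxes $(0,\varepsilon]^M\times(0,1]^N$ and $(0,1]^M\times(0,\varepsilon]^N$ has measure $c\varepsilon^\gamma$. Replacing the component by a point of that box changes the product by $O(\varepsilon)$. So this component gives gain at least $c\varepsilon^{-\hat\gamma}$.

Delete all such components, and let $h$ components remain. Their product is within $Ct\varepsilon$ of $A$. By (R), at least $r$ of them have $m_k\ge c$. It remains to obtain from these $h$ components a gain $ct^{-C}\varepsilon^{-G}$, where
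$$G=r+(d+1)\hat\phi+(h-r)\hat\gamma.$$

Rescaling a component multiplies both $\mu$ and $\prod_e\omega_e$ by $s^{Ma-Nb}$. All points constructed below satisfy $u'_{ik}\le Cp_k$ and $v'_{kj}\le Cq_k$, so they remain bounded when a rescaling is undone. We may therefore assume that $w$ is balanced.

For $e$ in component $k$, put
$$y_e=w_e+\frac{\varepsilon}{\sqrt{m_k}}=\frac{x_e+\varepsilon}{\sqrt{m_k}}\le2\sqrt{m_k}.$$
The pair $y=(U^+,V^+)$ has product $UV+O(\varepsilon)$.

**Step 2: a linear estimate.** Obtain $U^\flat,V^\flat$ from $U^+,V^+$ by setting the singular values below $C_1\sqrt{t\varepsilon}$ to zero. Let their ranks be $r_U,r_V$.

In $\mathbb R^h$, the row space of $U^\flat$ meets the column space of $V^\flat$ in dimension at least $r_U+r_V-h$. On the preimage of this intersection in the row space of $V^\flat$, the map $U^+V^+$ multiplies lengths by at least $C_1^2t\varepsilon$. For large $C_1$, this preimage therefore meets $\ker A$ trivially. Hence
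$$j:=h+r-r_U-r_V\ge r-\operatorname{rank}A\ge0.\tag{5}$$

Let $J(\dot U,\dot V)=\dot UV^\flat+U^\flat\dot V$. Its rank is $r_VM+r_UN-r_Ur_V$, a count also used in [11]. Its restrictions to $\dot U$ and to $\dot V$ have ranks $r_VM$ and $r_UN$. The columns of $U^\flat$ and rows of $V^\flat$ are orthogonal projections of those of $U^+$ and $V^+$. So column $e$ of $J$ has norm at most $C\sqrt{m_k}$.

Choose $r$ components with $m_k\ge c$. In each, take the largest entry of a factor in which $\hat\phi_e=\hat\phi$, and call it an *anchor*. An anchor has $c\le y_e\le C$ and $\omega_e\le C\varepsilon$.

Put $\rho_e=\min\{y_e/2,\sqrt\varepsilon\}$. Consider the vectors $\xi$ that vanish at the anchors and satisfy
$$\sum_e\xi_e^2/\rho_e^2+\|J\xi\|^2/\varepsilon^2\le1/t.$$
Moving from $y$ to $y+\xi$ changes each entry by a bounded factor. It changes the product by $J\xi+O(\sqrt{t\varepsilon}\|\xi\|+\|\xi\|^2)=O(\varepsilon)$.

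Expand the determinant of this quadratic form in principal minors of $J^{\mathsf T}J$, and apply Hadamard's inequality to the largest term. This gives a set $I$ of non-anchor indices, whose columns in $J$ are independent, such that the ellipsoid has volume at least
$$ct^{-D/2}\prod_{e\in I}\frac{\varepsilon}{\sqrt{m_k}}\prod_{e\notin I,\ e\text{ not an anchor}}\rho_e.$$

Now rescale the anchored components by factors in $[1,2]$. The anchors determine these factors, so the resulting parametrization is injective, and its Jacobian is bounded below. Since $\sqrt{m_k}\rho_e\ge\frac12\sqrt{\varepsilon(x_e+\varepsilon)}$, the gain is at least $ct^{-D/2}\varepsilon^{-r}\prod g_e$. The product is over non-anchors, and
$$g_e=\frac{(x_e+\varepsilon)^{\phi_e-1}}{\varepsilon x_e^{\phi_e-1/2}}\times\begin{cases}\varepsilon&e\in I,\\ \sqrt{\varepsilon(x_e+\varepsilon)}&e\notin I.\end{cases}$$
There are three cases.

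* If $x_e\le\varepsilon$, then $g_e\ge c\varepsilon^{-\hat\phi_e}$, by (4) with $X=\varepsilon$.
* If $x_e>\varepsilon$ and $e\notin I$, then $g_e\ge c\varepsilon^{-1/2}\ge c\varepsilon^{-\hat\phi_e}$.
* If $x_e>\varepsilon$ and $e\in I$, then $g_e\ge cx_e^{-1/2}\ge c$.

The complement of $I$, including the anchors, contains at least $(h-r_V)M$ entries of $U$ and at least $(h-r_U)N$ entries of $V$. Its size exceeds the sum of these two numbers by at least $r_Ur_V$. Using $\hat\gamma\ge(h+1)\hat\phi$ and $jh+r_Ur_V=hr+(h-r_U)(h-r_V)$, we get
$$\sum_{e\notin I}\hat\phi_e\ge(h-r+j)\hat\gamma+r_Ur_V\hat\phi\ge(h-r)\hat\gamma+(hr+j)\hat\phi.$$
The anchors account for $r\hat\phi$ of this sum. So the exponent $G$ is reached if $hr+j\ge r^2+1$.

By (5), this leaves only the case $h=r=\operatorname{rank}A$. In that case $G$ is also reached if at least $d+1$ entries have $x_e\le\varepsilon$.

**Step 3: the remaining case.** Assume $h=r=\operatorname{rank}A$, with at most $d$ entries satisfying $x_e\le\varepsilon$. Put $D_r=r(M+N)$.

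Let $\mathcal F$ be the compact set of balanced pairs with product $U^+V^+$ and all entries at least $c_0\varepsilon$. For a small constant $c_0$, it contains the balanced version of $y$. Throughout $\mathcal F$, both factors are bounded and have smallest singular value at least $c$. Define
$$P(z)=\prod_ez_e^{\phi_e-1/2},\qquad\tau(z)=\min_ez_e,\qquad\Psi(z)=P(z)\tau(z)^{d/2-\hat\phi}.$$
Let $z=(U_z,V_z)$ maximize $\Psi$ on $\mathcal F$, and put $\tau=\tau(z)$. Applying (4) to the at most $d$ small entries gives $\varepsilon^{D_r}P(y)\ge c\varepsilon^{d(1/2-\hat\phi)}\prod_e\omega_e$. Therefore
$$\varepsilon^{D_r}\Psi(z)\ge c\,\varepsilon^{d-(d+1)\hat\phi}\prod_e\omega_e.\tag{6}$$

For a small $r\times r$ matrix $E$ with zero diagonal, put
$$f(E)=\big(U_z(\mathrm{Id}+E),(\mathrm{Id}+E)^{-1}V_z\big).$$
Then $f_e(E)=z_e+\ell_e(E)+O(\|E\|^2)$, where the $\ell_e$ are linear forms of bounded norm on $\mathbb R^d$. On the ellipsoid
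$$\mathcal E=\Big\{E:\sum_e\ell_e(E)^2/z_e^2+\|E\|^2/\tau\le c\Big\}$$
we have $|f_e(E)-z_e|\le z_e/2$.

By the Cauchy–Binet formula, there is a set $S$ with $|S|\le d$ such that
$$\operatorname{vol}\mathcal E\ge c\,\eta^{-1}\tau^{(d-|S|)/2}\prod_{e\in S}z_e.$$
Here $\eta>0$ is the Gram volume of $(\ell_e)_{e\in S}$, with $\eta=1$ if $S$ is empty. Put $\rho=\min_{e\notin S}z_e$.

We claim that
$$\eta^2\rho\le C\tau.\tag{7}$$
Let $\tau'=c_1\eta^2\rho$ with $c_1$ a small constant, and suppose $\tau'\ge\tau$. The forms indexed by $S$ have smallest singular value at least $c\eta$. So there is $E$ with $\ell_e(E)=2\tau'$ for all $e\in S$ and $\|E\|\le Cc_1\eta\rho$.

For small $c_1$, the quadratic remainder in $f(E)$ is at most $\tau'$. Thus the entries in $S$ increase by between $\tau'$ and $3\tau'$, the others change by at most $\rho/2$, and all end up at least $\tau'$. Balancing $f(E)$ changes entries by bounded factors and gives a pair $z'$ with
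$$\frac{\Psi(z')}{\Psi(z)}\ge c\Big(\frac{\tau'}\tau\Big)^{-d(1/2-\hat\phi)+d/2-\hat\phi}=c\Big(\frac{\tau'}\tau\Big)^{(d-1)\hat\phi}.$$
Since $d\ge2$, a large ratio $\tau'/\tau$ would give $z'\in\mathcal F$ and $\Psi(z')>\Psi(z)$. This proves (7).

The matrices $g=(\mathrm{Id}+E)\operatorname{diag}(s)$, with $E\in\mathcal E$ and $s\in[1,2]^r$, form a set of $r^2$-dimensional volume at least $\operatorname{vol}\mathcal E$. This set has an $\varepsilon$-separated subset of size at least $c\varepsilon^{-r^2}\operatorname{vol}\mathcal E$. The corresponding pairs $(U_zg,g^{-1}V_z)$ are $c\varepsilon$-separated.

Around these pairs take disjoint balls whose radius is a small multiple of $\varepsilon$. On the balls, entry $e$ is comparable to $z_e$ and the product is $UV+O(\varepsilon)$. Their total $\mu$-measure is at least
$$c\varepsilon^{D_r-r^2}\operatorname{vol}(\mathcal E)\prod_ez_e^{\phi_e-1}\ge c\varepsilon^{D_r-r-d}P(z)\frac{\tau^{d/2}}{(\eta^2\rho)^{1/2}}\ge c\varepsilon^{D_r-r-d}\Psi(z).$$
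The last step uses (7), $\tau\le C$ and $\hat\phi\le1/2$. By (6), the gain is at least $c\varepsilon^{-r-(d+1)\hat\phi}$. ∎

### A.3 Proof of Lemma 3.3

**Construction.** For each $k\le r$, partition $\{1,\dots,r\}\setminus\{k\}$ into blocks as follows.

* For $k=r$, use a single block.
* For $k=1$, use the block $\{2,r\}$ and singletons.
* For every other $k$, use singletons.

There are $(r-1)^2$ blocks in total. Write $\mathbf 1_B$ for the indicator vector of $B$, and $\mathbf 1_{\ne k}$ for that of the complement of $\{k\}$.

Let $U^\star$ have a row $\mathbf 1_{\ne k}+\mathbf 1_B$ for each $k$ and each block $B$ of its partition. Let $V^\star$ have a column $\mathbf 1_{\ne k}$ for each $k$. Append an $r\times r$ identity block to each factor, and fill the remaining rows and columns with ones. Let $\mathcal Z$ be the set of zeros outside the identity blocks.

**Rigidity.** For $E$ with zero diagonal, let $\ell_e(E)$ be entry $e$ of $(U^\star E,-EV^\star)$. The conditions $\ell_e(E)\ge0$ for $e\in\mathcal Z$ read
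$$\sum_lE_{kl}\le0,\qquad\sum_lE_{lk}+\sum_{l\in B}E_{lk}\ge0.$$
Summing over $B$ shows that the column sums are non-negative. The row sums are non-positive, so all row and column sums vanish. Then all block sums vanish too.

Only column $r$ and the entries $E_{21}=-E_{r1}$ can now be non-zero. Row $r$ gives $E_{r1}=0$, and the other rows then give $E=0$. By compactness,
$$\max_{e\in\mathcal Z}(-\ell_e(E))\ge c\|E\|.\tag{8}$$
This inequality persists when $w^\star=(U^\star,V^\star)$ is replaced by any nearby pair.

**Proof of (b).** Let $w^0$ vanish on $\mathcal Z$ and lie within a small distance $\delta_0$ of $w^\star$. Balance $(U,V)$. Both factors are then bounded and have smallest singular value at least $c$. With $V^\dagger$ the Moore–Penrose inverse and $g=V_0V^\dagger$,
$$(U,V)=(U_0g,g^{-1}V_0)+O(\delta),$$
where $g$ and $g^{-1}$ are bounded.

The identity blocks show that all entries of $g$ and $g^{-1}$ are at least $-C(\delta_0+\delta)$. A non-negative matrix with a non-negative inverse is a permutation matrix times a positive diagonal matrix. So, by compactness, permuting and rescaling components gives $g=\mathrm{Id}+E$, where $E$ has zero diagonal and tends to zero with $\delta_0+\delta$.

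Non-negativity of the entries in $\mathcal Z$, together with (8), now gives $c\|E\|\le C(\|E\|^2+\delta)$. Hence $\|E\|\le C\delta$.

**Proof of (a).** Each row of $U_0$ has at most one position in $\mathcal Z$, and each column has at most $r-1$. By Hall's theorem, no $r\times r$ minor of $U_0$ vanishes identically. The same holds for $V_0$. So we can choose $\mathcal N$ near $w^\star$ with all these minors non-zero and all entries outside $\mathcal Z$ positive. The $r\times r$ minors of $U_0V_0$ are products of these minors. The matrix $U_0V_0$ is positive because $r\ge3$. ∎

### A.4 Proof of Lemma 3.4

In this proof, $\lesssim$ hides constants and fixed powers of $\log(1/\varepsilon)$. Let $\Omega$ be the set of $w$ such that $\|UV-U_0V_0\|\le\varepsilon$ for some $w^0\in\mathcal N$. We first prove
$$\varphi(\Omega)\lesssim\varepsilon^T,\qquad T=\sum_{e\in\mathcal Z}\phi_e+(H-r)\gamma.\tag{9}$$

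**Step 1: dyadic boxes.** For large $C$, the prior probability that some entry lies outside $[\varepsilon^C,\log^2(1/\varepsilon)]$ is $O(\varepsilon^T)$. Cover the remaining region by $\lesssim1$ dyadic boxes $Q=\prod_e[w_e,2w_e]$.

Fix a box that meets $\Omega$, and let $\mathbb P$ be the uniform law on it. Compute $p_k,q_k,m_k,x_e$ at its lower corner. Then
$$\varphi(Q\cap\Omega)\le C\,\mathbb P(\Omega)\prod_ew_e^{\phi_e}\lesssim\mathbb P(\Omega)\prod_km_k^\gamma\prod_e(x_e/m_k)^{\phi_e}.\tag{10}$$

Order the components by decreasing $m_k$. The first $r$ satisfy $c\le m_k\le C$. Put $\delta=\max\{m_{r+1},\varepsilon\}$, or $\delta=\varepsilon$ if $H=r$.

Apply Lemma 3.3(b) to the first $r$ components of a point of $Q\cap\Omega$. After permuting these components, $x_e\le C\delta$ for all $e\in\mathcal Z$. This is trivially true when $\delta$ is not small.

If $\delta=\varepsilon$, then (10) is $\lesssim\varepsilon^T$. This covers case (i). From now on assume (ii) and $\delta>\varepsilon$. Let $h>r$ be the number of components with $m_k>\varepsilon$, and put
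$$\beta=\prod_{r<k\le h}\frac{\varepsilon}{m_k}\ge(\varepsilon/\delta)^H.$$

Take the $M'=M-(r-1)^2$ rows of $U$ that avoid $\mathcal Z$ and the first $h$ columns, and divide column $k$ by the constant $p_k$. Call the result $U'$. Define $V'$, of size $h\times N'$ with $N'=N-r$, in the same way. Under $\mathbb P$ these matrices are independent, have entries in $[0,2]$, and are uniform on boxes of volumes $\upsilon_U$ and $\upsilon_V$. By (10),
$$\varphi(Q\cap\Omega)\lesssim\varepsilon^T(\delta/\varepsilon)^{r^2}\beta^{-\gamma}\upsilon_U^a\upsilon_V^b\,\mathbb P(\Omega).\tag{11}$$
We bound $\mathbb P(\Omega)$ in two ways.

**Step 2: Gram volumes.** Let $\Delta_U$ and $\Delta_V$ be the Gram volumes of the columns of $U'$ and the rows of $V'$. The product of the $h$ largest singular values of $U'\operatorname{diag}(m_k)V'$ is $\Delta_U\Delta_V\prod_{k\le h}m_k$. On $\Omega$, this matrix is within $C\varepsilon$ of a bounded matrix of rank at most $r$. Hence $\Delta_U\Delta_V\le C\beta$ on $\Omega$.

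The volume $\Delta_U$ is the product of the distances of the columns from the spans of their predecessors. These spans have codimension greater than $M'-h$. Integrating one column at a time shows that $\Delta_U^{-(M'-h)}$ is integrable over $[0,2]^{M'h}$. Thus $\mathbb E\Delta_U^{-(M'-h)}\le C/\upsilon_U$, and likewise for $V'$.

Put $\gamma'=\min\{a(M'-h),b(N'-h)\}$, so that $0\le\gamma-\gamma'\le r^2+H$. The Gram volumes are bounded, so Jensen's inequality gives
$$\mathbb E(\Delta_U\Delta_V)^{-\gamma'/\kappa}\le C\upsilon_U^{-a/\kappa}\upsilon_V^{-b/\kappa}.$$
By Markov's inequality,
$$\mathbb P(\Omega)^\kappa\le C\beta^{\gamma'}\upsilon_U^{-a}\upsilon_V^{-b}.\tag{12}$$

**Step 3: independent minors.** For each $k$, let $i_k$ and $j_k$ locate the largest entries of $u_k$ and $v_k$ at the lower corner. Condition on all rows $i_k$ of $U$ and all columns $j_k$ of $V$. From the remaining indices choose
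$$l_0=\big\lfloor(\min\{M,N\}-H)/r\big\rfloor$$
pairs $(I,I')$, each consisting of $r$ rows and $r$ columns, using no row or column twice.

Fix one pair. By Lemma 3.3(a), $|\det(UV)_{I,I'}|\ge c$ on $\Omega$. So some monomial in the Cauchy–Binet expansion of this determinant is at least $c$ throughout $Q$. The monomial involves a set $\mathcal K$ of $r$ distinct components. Choose $k\le r+1$ outside $\mathcal K$, so that $m_k\ge\delta$, and put
$$g=\det(UV)_{I\cup\{i_k\},\,I'\cup\{j_k\}}.$$

The polynomial $g$ is linear in each row of $U$ indexed by $I$ and in each column of $V$ indexed by $I'$. Substituting unit vectors and taking a Schur complement shows that the coefficient of the chosen monomial in $g$ is
$$\pm\sum_{l\notin\mathcal K}u_{i_kl}v_{lj_k}.$$
All terms are non-negative, so its absolute value is at least $m_k/(MN)\ge c\delta$.

Rescale the $2r$ variables of the monomial to $[1,2]$ and fix all other variables. Then $g$ is affine in each of these $2r$ variables, with top coefficient at least $c\delta$ in absolute value. For $0<s<1$,
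$$\int_1^2|\alpha x+\alpha'|^{-s}dx\le\frac{2}{1-s}|\alpha|^{-s}.$$
Apply this $2r$ times with $s=1-1/\log(1/\varepsilon)$. Markov's inequality then shows that $|g|\le C\varepsilon$ has conditional probability $\lesssim\varepsilon/\delta$.

The $l_0$ minors are conditionally independent, and all are $O(\varepsilon)$ on $\Omega$. Hence
$$\mathbb P(\Omega)\lesssim(\varepsilon/\delta)^{l_0}.\tag{13}$$

**Step 4: conclusion.** Multiply (12) by the $(1-\kappa)$th power of (13) and substitute in (11):
$$\varphi(Q\cap\Omega)\lesssim\varepsilon^T(\delta/\varepsilon)^{r^2+H(r^2+H)-(1-\kappa)l_0}.$$
Since $r\le H-1$, we have $r^2+H(r^2+H)\le H^3$, while (ii) gives $(1-\kappa)l_0\ge H^3$. This proves (9).

Finally, fix $w$. By Lemma 3.3(b), any two points $w^0\in\mathcal N$ with $\|UV-U_0V_0\|\le\varepsilon$ agree within $C\varepsilon$ after a permutation and a bounded rescaling. So these points are covered by $C\varepsilon^{-r}$ balls of radius $C\varepsilon$ in a space of dimension $r(M+N)-|\mathcal Z|$. Fubini's theorem and (9) give
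$$\int_{\mathcal N}\varphi\{\|UV-U_0V_0\|\le\varepsilon\}\,dw^0\lesssim\varepsilon^{r(M+N)-|\mathcal Z|-r+T}=\varepsilon^{\Lambda-r}.$$
Markov's inequality and the Borel–Cantelli lemma give the claim along $\varepsilon=2^{-l}$, with an extra factor $l^2$. Monotonicity extends it to all small $\varepsilon$. ∎

## Appendix B. Proof of Theorem 3.1

By Lemma 3.1, all three free energies are at most $-\log L(\hat A)+C\log n$.

### B.1 The Bound for VBNMF

Let $c_{ikj}\ge0$ be the expected latent counts, summed over the sample, so that $\sum_kc_{ikj}=n\hat A_{ij}$. Compute $p_k,q_k,x_e$ from $\bar w$. With the other factors fixed, the unique optimal $\nu_U$ is a product of gamma laws with shapes $a+\sum_jc_{ikj}$ and rates $\theta_U+nq_k$. The update of $\nu_V$ is symmetric [3].

After updating $\nu_U$, $\nu_V$ and $\nu_U$ in turn, all shapes and rates lie in a compact subset of $(0,\infty)$ that does not depend on the starting point. So the infimum in (1) is attained, and a minimizer $\nu$ satisfies both update equations.

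With $c_k=\sum_{i,j}c_{ikj}\le Cn$, these equations give
$$p_k(\theta_U+nq_k)=Ma+c_k,\qquad q_k(\theta_V+np_k)=Nb+c_k.$$
Thus $p_kq_k\le C$ and $\theta_Up_k-\theta_Vq_k=Ma-Nb$. It follows that $p_k,q_k\le C$, and then that $p_k,q_k\ge c/n$. The shape $s_e$ is the mean times the rate, so $nx_e\le s_e\le Cnx_e$. In particular, $x_e\ge c/n$.

By (1) and (3),
$$e^{-\overline F_n}\le C\,L(\bar U\bar V)\prod_e\bar w_e^{\phi_e}(nx_e)^{-1/2}.\tag{14}$$
Equation (1) also gives $nK(\bar U\bar V)\le C\log n$. By (2), $\|\bar U\bar V-A\|\le C\sqrt{(\log n)/n}$.

Apply Lemma 3.2 to $\bar w$ with $\varepsilon=(n\log n)^{-1/2}$ and $t=C\log n$. On the resulting set we have $\varphi\ge c\mu$, and $\log L$ differs from $\log L(\bar U\bar V)$ by at most $Cn\varepsilon\sqrt{(\log n)/n}=C$. Together with (14), this gives
$$Z_n\ge c(\log n)^{-C}n^{\lambda_*}e^{-\overline F_n}.$$
Taking logarithms proves the first inequality.

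### B.2 The Bound without Latent Counts

Take $\nu$ within $1$ of the infimum that defines $F_n^\circ$. By independence and convexity,
$$\mathbb E_\nu K(U\bar V)\le\mathbb E_\nu K(UV)\le C(\log n)/n.$$
Put $\varepsilon=C(\log n)/\sqrt n$ with $C$ large, and let $\mathcal U=\{w:\|U\bar V-A\|\le\varepsilon\}$. By (2) and Markov's inequality, $\nu(\mathcal U)\ge1-1/\log n$. We show that $\psi(\mathcal U)\le C\varepsilon^r$.

By (2), the posterior probability that some $m_k$ exceeds a large constant is at most $n^Ce^{-cn}$. Outside this event, condition on all $u_k/p_k$, $v_k/q_k$ and $m_k$. These determine the likelihood. The variables $t_k=\log p_k$ are then independent, with densities proportional to
$$\exp\{(Ma-Nb)t_k-\theta_Ue^{t_k}-\theta_Vm_ke^{-t_k}\}.$$
At the mode, $\theta_Ue^{t_k}$ and $\theta_Vm_ke^{-t_k}$ have bounded difference and bounded product. Both are therefore bounded, and the log density has bounded slope within distance $1$ of the mode. Hence each normalized density is at most $C$.

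Write $U\bar V=\sum_k\sigma_kR_k$, where each $R_k$ is a non-negative rank-one matrix whose entries sum to one. Under the conditioning, $R_k$ is fixed and $\log\sigma_k$ is a translate of $t_k$.

By (R), at each point of $\mathcal U$ there is a set $\mathcal K$ of $r$ indices on which $\sigma_k\ge c$ and for which $(R_k)_{k\in\mathcal K}$ has Gram volume at least $c$. Fix $\mathcal K$ and the other $\sigma_k$. Then $(\log\sigma_k)_{k\in\mathcal K}$ is confined to a set of diameter $C\varepsilon$. Summing over $\mathcal K$ gives $\psi(\mathcal U)\le C\varepsilon^r$.

The data processing inequality now yields
$$\mathrm{KL}(\nu\|\psi)\ge\nu(\mathcal U)\log\frac1{\psi(\mathcal U)}-\log2\ge\frac r2\log n-O(\log\log n).\qquad∎$$

## Appendix C. Proofs of Theorems 3.2 and 3.3

By transposition, assume $\hat\phi_U\le\hat\phi_V$. Choose $w^0\in\mathcal N$ for which Lemma 3.4 holds, and put $A=U_0V_0$. By Lemma 3.3, $A$ is positive, has rank and non-negative rank $r$, and has a unique factorization of inner dimension $r$.

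Take $\varepsilon=(\log n)/\sqrt n$. By (2),
$$Z_n\le L(\hat A)\big(\varphi\{\|UV-A\|\le\varepsilon\}+e^{-c\log^2n}\big).$$
Lemma 3.4 therefore gives
$$F_n\ge nS_n+\tfrac12(\Lambda-r)\log n-O(\log\log n).$$

Subtract this from the two bounds of Lemma 3.1. The resulting coefficients of $\log n$ are $r/2$ for $F_n^\circ-F_n$, and
$$\tfrac12\big[r+(r-1)^2\hat\phi_U+r\hat\phi_V+(H-r)\gamma\big]=\lambda_*+\frac r2(\hat\phi_V-\hat\phi_U)+\frac{H-r}2(\gamma-\hat\gamma)$$
for $\overline F_n-F_n$. Theorem 3.1 supplies the matching lower bound for $F_n^\circ-F_n$. This proves Theorem 3.2.

If $H=H_0$ or $\kappa\le1/2$, then $(H-H_0)(\gamma-\hat\gamma)=0$. Theorem 3.3 now follows from Theorems 3.1 and 3.2. ∎
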